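\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A short proof of a corrected large deviation inequality\\ for indicator variables with clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Abadi stated an upper deviation inequality for the number of occurrences of an event of probability $p$ in a stationary process. It assumes a finite one-sided dependence coefficient $\Psi$ and an exponential moment for the cluster size. We show that the printed statement is false unless its centre $p$ is corrected. The original argument leads to the centre $\Psi p$. We prove that version by a one-step induction, with the same exponent, with prefactor one and with no remainder terms. The spectral decomposition is not needed. Under an additional stochastic domination condition, satisfied by positively correlated two-state Markov chains, the same proof gives the printed centre $p$.
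\end{abstract}

\section{Introduction}

Let $N_n$ count the successes in $n$ independent trials with success probability $p$. Bernstein's inequality \cite{bernstein} says that, for $\epsilon>0$,
\[
\P\bigl(N_n\ge (p+\epsilon)n\bigr)\le
\exp\left(-\frac{n\epsilon^2}{2[p(1-p)+\epsilon/3]}\right).
\]
Like the bounds of Chernoff, Bennett and Hoeffding \cite{chernoff,bennett,hoeffding}, it is obtained by estimating $\E e^{\lambda N_n}$, which independence turns into a product.

Substitutes for this product are known for martingales \cite{azuma}, for variables with a dependency graph \cite{janson}, for strongly mixing sequences \cite{merlevede} and for Markov chains \cite{lezaud,paulin}. Janson \cite{janson2} surveys the case of independent or negatively related indicators.

Abadi \cite{abadi} considers stationary indicators whose successes come in clusters of unbounded size. A cluster ends when $q$ consecutive failures are seen, and one coefficient $\Psi(q)$ limits its influence on the rest of the sample. The main result, Theorem~1 of \cite{abadi}, is stated as
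\begin{equation}\label{printed}
\P\bigl(N_n\ge (p+\epsilon)n\bigr)\le
C_0e^{nQ(\lambda_Q)}+\sum_{i=1}^{q-1}C_iz_i^n e^{-(p+\epsilon)n}.
\end{equation}
Here $Q(\lambda_Q)<0$ is the minimum of a quartic polynomial recalled below, the $z_i$ are roots of a polynomial of degree $q$, and the $C_i$ do not depend on $n$. The proof solves a recursion of order $q$. It locates the characteristic roots with Rouch\'e's theorem and estimates the constants by inverting a Vandermonde matrix.

Our aim is a simpler proof, but the statement first needs a correction. \emph{Inequality \eqref{printed} is false in general}: Example~(b) below is a three-state Markov chain that violates it. The source of the error is easy to locate. Put $p^*=\Psi(q)p$. To bound $\P(N_n\ge\alpha n)$, the proof in \cite{abadi} minimizes
\[
-\alpha\lambda+p^*(e^\lambda-1)M(\lambda),
\]
where $M$ is the moment generating function of the residual cluster size. It uses that the derivative at $0$ is $-\epsilon$. That derivative equals $p^*-\alpha$, so the argument concerns $\alpha=p^*+\epsilon$, and not $\alpha=p+\epsilon$.

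We prove the corrected statement in the form
\[
\P\bigl(N_n\ge (p^*+\epsilon)n\bigr)\le e^{nQ(\lambda_Q)},
\]
for every $q$ and $n$. We assume only that $\Psi(q)$ and the coefficients of $Q$ are finite. The simplification rests on one observation: \emph{there is no need to keep track of the $q$ failures that close a cluster}. Counting over those positions as well can only increase the count. The recursion then has order one, and no roots or constants remain to be studied.

The proof uses only an inequality between tail probabilities. This lets us recover \eqref{printed} with its printed centre for a class of renewal processes, which includes the positively correlated chains in Examples~(a) and~(b) of \cite{abadi}.

The setting, the splitting at the end of the first cluster and the polynomial bounds are due to Abadi. The one-step induction follows the pattern used for negatively related indicators in \cite[Section~4]{janson2}. What we add is the reduction of the clustered case to that induction, the weaker hypothesis, and the correction with its counterexamples. No result of either paper is used without proof.

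Section~2 fixes the notation. Section~3 gives the theorems and examples, and Section~4 the proofs. Section~5, which is not needed for the theorems, treats the particular constants chosen in \cite{abadi}.

\section{Definitions}

\subsection{Framework}

Let $(X_j)_{j\ge0}$ be a stationary process on a finite or countable alphabet, with law $\P$ and shift $\sigma$. Fix an event $A$ that depends on finitely many coordinates and has probability $p>0$. Let $I_j$ be the indicator of $\sigma^{-j}A$, and put
\[
N_m^{m'}=\sum_{j=m}^{m'}I_j,\qquad N_n=N_0^{n-1}.
\]
Empty sums are zero. We write $\P_1$ and $\E_1$ for probability and expectation given $I_0=1$. Ergodicity, which is assumed in \cite{abadi}, will not be needed.

\subsection{The problem}

Fix an integer $q\ge1$. The first cluster ends at time
\[
\tau=\inf\{j\ge0:\ I_j=1,\ I_{j+1}=\dots=I_{j+q}=0\}.
\]
Define
\[
L=N_1^\tau,\qquad T_n=N_{\tau+q+1}^{n-1},\qquad
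\mu_1=\E_1L,\qquad M(\lambda)=\E_1e^{\lambda L}.
\]
When $I_0=1$, the variable $L$ is the residual size of the first cluster, and $T_n$ counts the occurrences in the sample after that cluster. We assume throughout that $\mu_1<\infty$. In particular, $\tau$ is finite $\P_1$-almost surely.

The dependence coefficient of \cite{abadi} is
\begin{equation}\label{psi}
\Psi(q)=\sup\frac{\P_1(T_n=s\mid L=r)}{\P(T_n=s)}.
\end{equation}
The supremum is over $r$, $s$ and the sample length $n$. The formula has two readings. In the \emph{literal} one, $\tau$ is random in the denominator. In the \emph{frozen} one, the numerator is also conditioned on $\tau=t$, the variable $T_n$ becomes $N_{t+q+1}^{n-1}$ in both places, and the supremum includes $t$. The values computed for Markov chains in \cite{abadi} correspond to the frozen reading. Our theorems hold for both.

For $K\ge1$, consider the condition
\begin{equation}\label{D}
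\P_1(T_n\ge s\mid L=r)\le K\,\P\bigl(N_{q+1}^{n-1}\ge s\bigr)
\tag{$\mathrm D_K$}
\end{equation}
for all $n,s\ge1$ and all $r$ with $\P_1(L=r)>0$.

In either reading $\Psi(q)\ge1$, and if $\Psi(q)$ is finite then \eqref{D} holds with $K=\Psi(q)$. To see this, multiply out \eqref{psi}, sum over the values that are at least $s$, and note that the variable in the denominator is at most $N_{q+1}^{n-1}$. In the frozen reading, also average over $t$.

\section{Main results}

\subsection{Theorems}

Suppose that $\Psi(q)<\infty$ and let $\epsilon>0$. As in \cite{abadi}, set
\[
p^*=\Psi(q)p,\qquad \lambda_0=\frac{\epsilon}{p^*(1+2\mu_1)},
\]
\[
\theta_0=\frac{e^{\lambda_0}-1-\lambda_0}{\lambda_0^2},\qquad
\kappa_0=\frac{M(\lambda_0)-1-\lambda_0\mu_1}{\lambda_0^2},
\]
and
\[
Q(\lambda)=-\epsilon\lambda+p^*\bigl[(\theta_0+\mu_1)\lambda^2
+(\theta_0\mu_1+\kappa_0)\lambda^3+\theta_0\kappa_0\lambda^4\bigr].
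\]
This polynomial is defined exactly when $M(\lambda_0)<\infty$. It is then strictly convex on $[0,\infty)$, with $Q(0)=0$ and $Q'(0)<0$. So it has a unique minimizer $\lambda_Q$ on $(0,\lambda_0]$, and $Q(\lambda_Q)<0$.

\begin{theorem}\label{main}
Let the process be stationary, with $\Psi(q)<\infty$ and $M(\lambda_0)<\infty$. Then, for every $n\ge1$,
\begin{equation}\label{corrected}
\P\bigl(N_n\ge(p^*+\epsilon)n\bigr)\le e^{nQ(\lambda_Q)}.
\end{equation}
More generally, for every $K\in[1,\Psi(q)]$ such that \eqref{D} holds,
\begin{equation}\label{general}
\P\bigl(N_n\ge(Kp+\epsilon)n\bigr)\le e^{nQ(\lambda_Q)}.
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{corrected} is \eqref{printed} with the centre corrected, and with $C_0=1$ and $C_1=\dots=C_{q-1}=0$. If $(\mathrm D_1)$ holds, then \eqref{general} gives \eqref{printed} as printed, with the same choice of constants.
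\end{remark}

The explicit estimates in Theorem~2 of \cite{abadi} involve only the exponent and need no correction. We include them with a short proof. Put
\[
\kappa_1=\frac{M(\lambda_0)-1}{\lambda_0},\quad
a=p^*\theta_0\kappa_1,\quad b=p^*(\theta_0+\kappa_1),\quad
\tilde b=\sqrt{b^2+3a\epsilon}.
\]

\begin{theorem}\label{explicit}
Under the assumptions of Theorem~\ref{main}, let $\lambda_R$ minimize $R(\lambda)=-\epsilon\lambda+b\lambda^2+a\lambda^3$ on $(0,\lambda_0]$. Then
\[
Q(\lambda_Q)\le R(\lambda_R)\le-\frac{\epsilon^2}{2(b+\tilde b)}
\le-\frac{\epsilon^2}{4\tilde b}
\le-\frac{\epsilon^2}{4b\sqrt{1+3\epsilon/(4p^*)}}.
\]
\end{theorem}

\subsection{Examples}

The first example gives processes for which the printed centre is valid. The other two show that it is not valid in general. Both use the familiar device of a chain that switches slowly between two regimes.

\medskip\noindent
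(a) \emph{Renewal processes.} Suppose that the occurrences of $A$ form a stationary renewal process. Let $h_k$ be the probability that a gap equals $k$, given that it is at least $k$. Assume that, for some $h\in(0,1)$,
\[
h_k\ge h\quad(k\le q),\qquad h_k=h\quad(k>q).
\]
Then $(\mathrm D_1)$ holds.

Indeed, given $I_0=1$, $L=r$ and $\tau=t$, the wait from time $t+q+1$ for the next occurrence is geometric with parameter $h$. Under $\P$ this wait is stochastically no longer, because every position is an occurrence with conditional probability at least $h$ given the earlier indicators. In both cases the later gaps are independent copies of the same gap variable, independent of the wait. Hence
\[
\P_1(T_n\ge s\mid L=r,\tau=t)\le\P\bigl(N_{t+q+1}^{n-1}\ge s\bigr)
\le\P\bigl(N_{q+1}^{n-1}\ge s\bigr),
\]
and we average over $t$.

In the notation of \cite{abadi}, Examples~(a) and~(b) there have $q=1$, $h_1=\rho$ and $h=q_\ell$. The requirement $\rho\ge q_\ell$ is equivalent to $\rho\ge p$, that is, to nonnegative correlation. Example~(c) there has $q=2$ and
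\[
h_1=\rho_0,\qquad h_2=\frac{\rho_1+(1-\rho)q_\ell}{\rho_1+1-\rho}\ge q_\ell,\qquad h=q_\ell,
\]
so it is covered when $\rho_0\ge q_\ell$. In these cases \eqref{printed} holds whenever $Q$ is defined.

\medskip\noindent
(b) \emph{A counterexample to \eqref{printed}.} Consider the stationary chain on $\{1,2,3\}$ with transition matrix
\[
\begin{pmatrix}
0&1&0\\
0.99&0&0.01\\
0.01&0&0.99
\end{pmatrix}.
\]
It is irreducible, aperiodic and doubly stochastic. Take $A=\{X_0=1\}$, $q=1$ and $\epsilon=1/6$. Then $p=1/3$, so the restriction $\epsilon<1-p$ of \cite{abadi} is met.

State $1$ is never repeated at once. Thus $\tau=L=0$ on $\{I_0=1\}$, and $\mu_1=\kappa_0=0$. In either reading, the numerator of \eqref{psi} is the probability of the event in the denominator, conditioned on an event of probability $1/3$. Therefore $1\le\Psi(1)\le3$. It follows that $p^*\le1$, that $1/6\le\lambda_0\le1/2$, and that $\theta_0\le e-2<1$. Hence
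\[
Q(\lambda_Q)\le Q(1/12)\le-\frac1{72}+\frac1{144}=-\frac1{144}.
\]

The path $1,2,1,2,\dots,1,2$ of length $n=2m$ has probability $\frac13(0.99)^{m-1}$, and on it $N_n=(p+\epsilon)n$. The sum in \eqref{printed} is empty for $q=1$. So \eqref{printed} would give
\[
\tfrac13(0.99)^{m-1}\le C_0e^{-m/72}\qquad\text{for all }m\ge1.
\]
No constant $C_0$ satisfies this, since $e^{-1/72}<72/73<0.99$.

\medskip\noindent
(c) \emph{Positive correlation, and sharpness of the centre.} In this example we use the frozen reading and $q=1$. Fix $0<p<\beta<1$, put $w=p/\beta$, and let $0<\delta\le1-\beta$. Let $(Y_j)$ be the stationary chain on $\{0,1\}$ that at each step keeps its value with probability $1-\delta$ and is otherwise redrawn from the Bernoulli$(w)$ law. Let $(B_j)$ be independent Bernoulli$(\beta)$ variables, independent of $(Y_j)$. Take $X_j=(B_j,Y_j)$ and $I_j=B_jY_j$. This is an ergodic Markov chain with $\P(A)=p$ and
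\[
\operatorname{Cov}(I_0,I_j)=\beta^2w(1-w)(1-\delta)^j>0\qquad(j\ge1).
\]

Put $v=\delta(1-w)$. Then $L=\tau$ on $\{I_0=1\}$, and $\P_1(L\ge r)=[\beta(1-v)]^r$. Given $I_0=1$ and $\tau=t$, the probability that $Y_{t+1}=0$ is
\[
u=\frac{v}{v+(1-v)(1-\beta)}\le\frac v{1-\beta}\le1-w.
\]
The process from time $t+2$ onward depends on the past only through $Y_{t+1}$. Hence
\[
\Psi(1)\le\max\Bigl\{\frac{1-u}w,\frac u{1-w}\Bigr\}\le\frac1w.
\]
The event $\{I_{t+2}=1\}$ shows that $\Psi(1)\ge(1-u)(1-v)/w$. Thus $p^*\le\beta$, and $p^*\to\beta$ as $\delta\to0$.

On the other hand, keeping $Y_j=1$ throughout the sample gives
\begin{equation}\label{lower}
\P(N_n\ge\beta n)\ge w(1-\delta)^{n-1}\,\P(B_0+\dots+B_{n-1}\ge\beta n).
\end{equation}
The last factor tends to $1/2$ by the central limit theorem.

Now fix $c<\beta$. Choose $0<\epsilon\le\beta-c$ so small that
\[
\bar\lambda:=\frac{\epsilon(1-\beta)}{\beta(1+\beta)}<\log\frac1\beta.
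\]
As $\delta\to0$ we have $\lambda_0\to\bar\lambda$, and $\mu_1$ and $M(\lambda_0)$ have finite limits. So the coefficients of $Q$ converge, and there is $\eta>0$ such that $Q(\lambda_Q)\le-\eta$ for all small $\delta$. Take such a $\delta$ with $1-\delta>e^{-\eta}$. By \eqref{lower}, no constant $C$ satisfies
\[
\P\bigl(N_n\ge(c+\epsilon)n\bigr)\le Ce^{nQ(\lambda_Q)}\qquad\text{for all }n.
\]
The choice $c=p$ shows that positive correlation does not rescue \eqref{printed}. The choice $c=\gamma\beta$ shows that the centre $p^*$ in \eqref{corrected} cannot be replaced by $\gamma p^*$ for any fixed $\gamma\in(0,1)$.

\section{Proofs}

\subsection{Moment generating function}

The following lemma replaces the spectral analysis.

\begin{lemma}\label{mgf}
Assume \eqref{D}, and let $\lambda\ge0$ satisfy $M(\lambda)<\infty$. Then, for every $n\ge0$,
\[
\E e^{\lambda N_n}\le\bigl[1+Kp(e^\lambda-1)M(\lambda)\bigr]^n.
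\]
\end{lemma}

\begin{proof}
Write $x_n=\E e^{\lambda N_n}$, so that $x_0=1$, and let $n\ge1$. Since $e^{\lambda I_0}=1+(e^\lambda-1)I_0$, stationarity gives
\begin{equation}\label{step}
x_n=x_{n-1}+p(e^\lambda-1)\,\E_1e^{\lambda N_1^{n-1}}.
\end{equation}
For a nonnegative integer variable $Z$,
\[
\E e^{\lambda Z}=1+\sum_{s\ge1}\bigl(e^{\lambda s}-e^{\lambda(s-1)}\bigr)\P(Z\ge s).
\]
So \eqref{D} and $K\ge1$ imply
\begin{equation}\label{key}
\E_1\bigl(e^{\lambda T_n}\mid L=r\bigr)\le K\,\E e^{\lambda N_{q+1}^{n-1}}
\le K\,\E e^{\lambda N_1^{n-1}}=Kx_{n-1}.
\end{equation}
There is no occurrence at the times $\tau+1,\dots,\tau+q$, so $N_1^{n-1}\le L+T_n$. Conditioning on $L$ and using \eqref{key}, we get
\[
\E_1e^{\lambda N_1^{n-1}}\le KM(\lambda)\,x_{n-1}.
\]
By \eqref{step}, $x_n\le[1+Kp(e^\lambda-1)M(\lambda)]\,x_{n-1}$, and the lemma follows by induction.
\end{proof}

\subsection{Large deviations}

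\begin{proof}[Proof of Theorem~\ref{main}]
It suffices to prove \eqref{general}, because $K=\Psi(q)$ is admissible. Let $0<\lambda\le\lambda_0$. Markov's inequality, Lemma~\ref{mgf} and $1+x\le e^x$ give
\begin{equation}\label{chernoff}
\P\bigl(N_n\ge(Kp+\epsilon)n\bigr)\le
\exp\Bigl(n\bigl[-\epsilon\lambda+Kp\{(e^\lambda-1)M(\lambda)-\lambda\}\bigr]\Bigr).
\end{equation}
For $y\ge0$, the quotient
\[
\frac{e^{\lambda y}-1-\lambda y}{\lambda^2}=\sum_{k\ge2}\frac{\lambda^{k-2}y^k}{k!}
\]
is nondecreasing in $\lambda$. Take first $y=1$, then $y=L$ and apply $\E_1$. This yields
\[
e^\lambda-1\le\lambda+\theta_0\lambda^2,\qquad
M(\lambda)\le1+\mu_1\lambda+\kappa_0\lambda^2.
\]
Multiplying these bounds,
\begin{equation}\label{poly}
(e^\lambda-1)M(\lambda)-\lambda\le
(\theta_0+\mu_1)\lambda^2+(\theta_0\mu_1+\kappa_0)\lambda^3+\theta_0\kappa_0\lambda^4.
\end{equation}
The right side is nonnegative and $Kp\le p^*$. Hence the square bracket in \eqref{chernoff} is at most $Q(\lambda)$. Take $\lambda=\lambda_Q$.
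\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit}]
Since $\kappa_1=\mu_1+\kappa_0\lambda_0$, we have
\[
R(\lambda)-Q(\lambda)=p^*\kappa_0\lambda(\lambda_0-\lambda)(\lambda+\theta_0\lambda^2)\ge0
\qquad(0\le\lambda\le\lambda_0).
\]
This gives the first inequality.

The number $\lambda=\epsilon/(b+\tilde b)$ solves $2b\lambda+3a\lambda^2=\epsilon$. It is at most $\epsilon/(2b)\le\lambda_0$, because $\theta_0\ge1/2$ and $\kappa_1\ge\mu_1$. At this point $b\lambda+a\lambda^2\le\epsilon/2$, so $R(\lambda_R)\le R(\lambda)\le-\epsilon\lambda/2$. This is the second inequality.

The third follows from $b\le\tilde b$. The fourth follows from $a\le b^2/(4p^*)$, which is the inequality $4\theta_0\kappa_1\le(\theta_0+\kappa_1)^2$.
\end{proof}

\section{Appendix}

Theorem~1 of \cite{abadi} asks only for constants independent of $n$, but its proof selects particular ones. We check that the corrected inequality also holds with those. Keep the assumptions of Theorem~\ref{main}, and put
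\[
\lambda=\lambda_Q,\qquad d=p^*(e^\lambda-1)M(\lambda),\qquad f(z)=z^{q-1}(z-1)-d.
\]

Any zero of $f'$ lies in $[0,1)$, where $f<0$. So $f$ has distinct roots $z_0,\dots,z_{q-1}$. Exactly one of them, say $z_0$, is positive, and $1<z_0\le1+d$. For any root $z$, the triangle inequality in $z^q=z^{q-1}+d$ gives $f(|z|)\le0$, that is, $|z|\le z_0$. Equality forces $z^{q-1}>0$, hence $z=1+d/z^{q-1}>0$ and $z=z_0$.

The constants in question are those for which $y_n=\sum_iC_iz_i^n$ equals $x_n=\E e^{\lambda N_n}$ for $0\le n<q$. For $n\ge q$, take $K=\Psi(q)$ in \eqref{key} and bound $N_{q+1}^{n-1}$ by $N_q^{n-1}$. Then \eqref{step} gives $x_n\le x_{n-1}+d\,x_{n-q}$. The sequence $y_n$ satisfies this relation with equality, so it is real and $x_n\le y_n$ by induction. In particular $C_0=\lim y_n/z_0^n\ge0$.

By \eqref{poly}, $e^{-\lambda(p^*+\epsilon)}z_0\le e^{-\lambda(p^*+\epsilon)+d}\le e^{Q(\lambda_Q)}$. Markov's inequality now gives
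\[
\P\bigl(N_n\ge(p^*+\epsilon)n\bigr)\le
C_0e^{nQ(\lambda_Q)}+\sum_{i=1}^{q-1}C_iz_i^n\,e^{-\lambda_Q(p^*+\epsilon)n}.
\]
The factor $\lambda_Q$ in the last exponent comes from Markov's inequality and is missing in \eqref{printed}.

\end{document}
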